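\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathbb{S}_{n,r}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Sharp Condition for Linear Convergence of the Plug-and-play Proximal Block Coordinate Descent Method in Hyperspectral Anomaly Detection}
\author{Claude}
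\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anomalies in a hyperspectral image can be found by splitting it into a rank-$r$ background and a group sparse component. Liu and Yu compute such a splitting with a plug-and-play proximal block coordinate descent (PnP-PBCD) method, which applies a denoiser to each of $r$ eigenimages, and they show that its accumulation points are stationary. In this paper, we prove that the same method converges linearly. We introduce a nonlinearity index for denoisers and require all but one of the denoisers to have index at least $r$. For definable denoisers, the $\ell_1$ or relaxed $\ell_p$ penalty, and sufficiently many bands and pixels, almost every observation then gives a model with finitely many stationary points, all nondegenerate. From every initial point, the whole sequence converges R-linearly, the set of detected pixels becomes constant after finitely many steps, and only $O(\log(1/\varepsilon))$ iterates fail to be $\varepsilon$-stationary. No Kurdyka--{\L}ojasiewicz exponent is assumed and the model is not perturbed. Nonlinear analytic convolutional denoisers meet the index condition on all sufficiently large images. For every $r\ge2$, the result becomes false if $r$ is replaced by $r-1$ in the index condition, or if two denoisers are exempted.
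\end{abstract}

\noindent{\bf Keywords}: Hyperspectral anomaly detection, plug-and-play, proximal block coordinate descent, linear convergence, generic nondegeneracy.

\noindent{\bf 2020 Mathematics Subject Classification}: 90C26, 68U10, 65K05, 03C64.

\section{Introduction}\label{sec:intro}

A hyperspectral image (HSI) records a spectrum at each pixel of a scene. Most of these spectra lie close to a subspace of small dimension, and anomaly detection looks for the few pixels that do not. An optimization-based detector reports the support of a sparse variable when its iteration is stopped. It is therefore important to know whether this support settles down, and how many iterations are needed to reach a given accuracy.

The plug-and-play proximal block coordinate descent (PnP-PBCD) method of Liu and Yu~\cite{LY} is a detector of this kind. It writes the background as the product of an orthonormal basis and $r$ eigenimages, and it regularizes each eigenimage with the proximal denoiser of Hurault et al.~\cite{HLP}. The main theorem of~\cite{LY}, Theorem~4.5, states that every accumulation point of the iterates is stationary. Liu et al.~\cite{LYLC} obtained the same type of guarantee for a related destriping model. These statements do not give convergence of the iterates, a rate, or a stable support.

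Stronger guarantees for block methods usually come from the Kurdyka--{\L}ojasiewicz (KL) inequality. Attouch et al.~\cite{ABRS} used it to prove whole-sequence convergence of proximal alternating minimization. Huang et al.~\cite{Huang} and Porta et al.~\cite{PRS} proved such results for block methods with learned denoisers. In this theory the rate depends on the KL exponent of the objective, and a linear rate is obtained when the exponent is $1/2$. Li and Pong~\cite{LP} established this exponent for several regularized least squares problems, and Tao et al.~\cite{TPB} and Josz and Ouyang~\cite{JO} did so at minimizers of several matrix factorization problems. Their results concern explicit objectives and do not determine the exponent for a prior given by a neural network.

Another approach is to show that degenerate problems are rare. Drusvyatskiy et al.~\cite{DIL} proved that a semialgebraic problem has finitely many critical points, all well behaved, after a generic linear perturbation in all variables. Mehta et al.~\cite{MCTH} and Bottman et al.~\cite{BCL} removed degenerate critical points of network losses with generic quadratic regularizers. These results change the model. In anomaly detection the only quantity that is naturally random is the observation, and the observation does not interact with rotations of the basis inside the background subspace. We show that degeneracy along these rotations can persist on an open set of observations, even for smooth strongly convex priors. Hence Sard's theorem alone cannot give a linear rate.

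In this paper, we determine how nonlinear the denoisers must be to rule out this degeneracy. Our contributions are the following.
\begin{itemize}
\item We define a nonlinearity index $\kappa(\D)$ of a denoiser $\D$. It grows with the image size for every nonlinear analytic convolutional denoiser (Proposition~\ref{prop:conv}). At any fixed size it is maximal for typical denoisers (Proposition~\ref{prop:typical}).
\item We prove that, if all but one of the denoisers have index at least $r$ and the penalty has positive slope, then all stationary points are nondegenerate for almost every observation (Theorem~\ref{thm:nondeg}).
\item We deduce that the unmodified PnP-PBCD method converges R-linearly from every initial point, fixes its set of detected pixels in finitely many steps, and has iteration complexity $O(\log(1/\varepsilon))$ uniformly on sublevel sets (Theorem~\ref{thm:main}). Corollary~\ref{cor:mcp} treats penalties with flat tails.
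\item We show that the index condition is sharp for every $r\ge2$, both in the value $r$ and in the number of exempt denoisers (Theorem~\ref{thm:sharp}).
\end{itemize}
Besides the index condition, we add two hypotheses to the setting of~\cite{LY}. One is definability, which holds for their penalties and for softplus networks. The other is a bound on $r$ in terms of the image size, which their test images satisfy for all $r\le48$.

Section~\ref{sec:model} describes the model and introduces the index, and section~\ref{sec:alg} recalls the method. Section~\ref{sec:conv} contains the convergence analysis, section~\ref{sec:sharp} gives the counterexamples, and section~\ref{sec:concl} concludes.

\section{Optimization Model and Nonlinearity of the Denoisers}\label{sec:model}

In this section, we state the model of~\cite{LY} in matrix form and define the quantity on which our analysis rests.

\subsection{Notations}
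An HSI with $n$ bands and $N$ pixels is identified with its mode-$3$ unfolding in $\R^{n\times N}$. The $j$-th column of a matrix $X$ is $X_j$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The rows of $Z\in\R^{r\times N}$ are the eigenimages $z_1,\dots,z_r\in\R^N$. The Stiefel manifold is $\St=\{E\in\R^{n\times r}:E^\top E=I_r\}$. Its tangent space $\mathcal T_E$ consists of the matrices $\dot E$ for which $E^\top\dot E$ is skew-symmetric.

On $\R^N\times\R^N$ we use the nondegenerate skew-symmetric form
\[
\omega\big((z,a),(z',a')\big)=\langle a,z'\rangle-\langle z,a'\rangle .
\]
The $\omega$-orthogonal complement of a subspace $W$ is denoted by $W^\omega$ and has dimension $2N-\dim W$. The subspace is \emph{isotropic} if $W\subseteq W^\omega$. In that case $\dim W\le N$, and $W=W^\omega$ when $\dim W=N$.

The word \emph{definable} refers to a fixed o-minimal expansion of the real field. An example is $\R_{\exp}$~\cite{Wilkie}, which contains the semialgebraic functions, $\exp$ and $\log$. We use the following standard facts~\cite{vdD,vdDM}, in which all sets and maps are definable.
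\begin{itemize}
\item[(D1)] Definability is preserved by first-order formulas, and hence by compositions, inverses, images and derivatives. A function of one variable is $\mathcal C^2$ outside a finite set. A set is finite if it is discrete or has dimension $0$.
\item[(D2)] Maps do not increase dimension, and the dimension of a finite union is the largest dimension of its members. A subset of a $d$-dimensional $\mathcal C^1$ submanifold has dimension at most $d$. For a map $X\to Y$, the points of $Y$ whose fiber has a given dimension form a definable set. If all fibers have dimension at most (at least) $d$, then $\dim X$ is at most (at least) $\dim Y+d$.
\item[(D3)] A subset of $\R^d$ is Lebesgue null if and only if its dimension is less than $d$, and then its closure is also null. A set of dimension at least $d$ has a coordinate projection to $\R^d$ with nonempty interior.
\end{itemize}
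A property holds for \emph{generic} points of $\R^d$ if it holds outside a definable set of dimension less than $d$. It then holds on an open dense set of full measure.

\subsection{Formulation and group sparsity measure}
Given an observation $O\in\R^{n\times N}$ and parameters $\delta,\tau,\lambda>0$, the model is
\begin{equation}\label{eq:model}
\min_{x=(Z,E,S)}\;F(x):=H(Z,E,S)+\tau\|S\|_{2,\psi}+\lambda\sum_{i=1}^r\phi_i(z_i)
\end{equation}
over $\R^{r\times N}\times\St\times\R^{n\times N}$, where
\[
H(Z,E,S)=\frac\delta2\|EZ+S-O\|^2,\qquad \|S\|_{2,\psi}=\sum_{j=1}^N\psi(\|S_j\|).
\]
All points $x$ below belong to this feasible set. We make the following assumption throughout.
\begin{itemize}
\item[(A1)] $\psi$ is definable and $\mathcal C^1$ on $[0,\infty)$, with $\psi(0)=0$, $\psi'(0)>0$ and $\psi'\ge0$.
\end{itemize}
We fix a finite set $\Theta\subset(0,\infty)$ such that $\psi$ is $\mathcal C^2$ on $(0,\infty)\setminus\Theta$. All four penalties of~\cite{LY} satisfy (A1). We have $\psi'>0$ for the $\ell_1$ penalty $\psi(t)=t$ and for the relaxed $\ell_p$ penalty $\psi(t)=(t+\epsilon)^p-\epsilon^p$, which is the one used in their experiments. The minimax concave penalty (MCP) and the smoothly clipped absolute deviation (SCAD) are constant for large $t$.

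\subsection{Proximal denoiser prior}
The $i$-th eigenimage is processed by a denoiser $\D_i=\mathrm{Id}-\nabla g_i$. Our second standing assumption is as follows.
\begin{itemize}
\item[(A2)] Each $g_i:\R^N\to\R$ is definable, coercive and $\mathcal C^2$, and $\nabla g_i$ has a Lipschitz constant less than $1$.
\end{itemize}
The shifted and relaxed denoiser of~\cite{LY} is the case $g_i(y)=\gamma a^{-2}g_{\sigma_i}(ay+b)$, in the notation of that paper. By the contraction principle and the inverse function theorem, $\D_i$ is a definable $\mathcal C^1$ diffeomorphism of $\R^N$. As in~\cite{HLP}, its potential is $\phi_i(z)=g_i(y)-\frac12\|y-z\|^2$ with $y=\D_i^{-1}(z)$. Differentiation gives
\begin{equation}\label{eq:phi}
\nabla\phi_i(z)=y-z=\nabla g_i(y),\qquad \nabla^2\phi_i(z)=\big(I-\nabla^2g_i(y)\big)^{-1}\nabla^2g_i(y).
\end{equation}
Thus $\phi_i$ is definable and $\mathcal C^2$, the function $\phi_i+\frac12\|\cdot\|^2$ is $\frac12$-strongly convex, and $\D_i=\prox_{\phi_i}$. Moreover, $g_i$ is the Moreau envelope of $\phi_i$, so $\phi_i\ge g_i$ is coercive. On a sublevel set of $F$, the prior bounds $Z$ and then $H$ bounds $S$. Hence the sublevel sets of $F$ are compact.

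\subsection{Nonlinearity index}
A linear proximal denoiser is self-adjoint. We measure nonlinearity by the codimension of the largest set on which a denoiser still behaves in this way.

\begin{definition}
Let $G:\R^N\to\R^N$ be definable. A set $X\subseteq\R^N$ is $G$-symmetric if
\[
\langle G(y),y'\rangle=\langle y,G(y')\rangle\qquad\text{for all }y,y'\in X .
\]
The nonlinearity index of $G$ is $\kappa(G)=N-\max\{\dim X: X\text{ is definable and $G$-symmetric}\}$.
\end{definition}

Equivalently, $X$ is $G$-symmetric when $\{(y,G(y)):y\in X\}$ spans an isotropic subspace. The index does not change if $G$ is multiplied by a nonzero number or if a multiple of the identity is added to it. By~\eqref{eq:phi}, $X$ is $\D_i$-symmetric exactly when $\D_i(X)$ is $\nabla\phi_i$-symmetric. Therefore
\begin{equation}\label{eq:kappa}
\kappa(\D_i)=\kappa(\nabla g_i)=\kappa(\nabla\phi_i).
\end{equation}
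We give two criteria for the index to be large. The first one uses locality.

\begin{proposition}\label{prop:conv}
Let $G:\R^N\to\R^N$ be definable and real analytic. Suppose that $2q-1$ components of $G$ are not affine and depend on pairwise disjoint sets of input pixels. Then $\kappa(G)\ge q$.
\end{proposition}
\begin{proof}
Suppose that $X$ is definable and $G$-symmetric with $\dim X\ge N-q+1$. By (D3), there is a set $\Pi$ of $N-q+1$ pixels such that the projection of $X$ to $\R^\Pi$ contains an open box. Only $q-1$ pixels lie outside $\Pi$, so we can select $q$ of the given components that depend only on pixels in $\Pi$.

Consider a linear relation on $X$ between these $q$ components and the coordinates $y_j$, $j\in\Pi$. It holds on the whole box. If a selected component has a nonzero coefficient, then varying only its own inputs shows that it is affine on an open set, and hence everywhere. This is excluded, so the relation is trivial. Thus $N+1$ coordinates of $(y,G(y))$ are linearly independent functions on $X$. The span of $\{(y,G(y)):y\in X\}$ then has dimension at least $N+1$ and cannot be isotropic.
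\end{proof}

For example, let $g_i$ be built from a convolutional network with softplus activations. Each output of $\D_i$ depends on a window whose size is fixed by the architecture. Away from the boundary, the outputs repeat under translations by multiples of the total stride. If one such output is not affine, Proposition~\ref{prop:conv} shows that $\kappa(\D_i)\to\infty$ as the side lengths of the image grow. No genericity of the weights is needed.

The second criterion applies in every dimension.

\begin{proposition}\label{prop:typical}
Let $g,w:\R^d\to\R$ be definable and $\mathcal C^2$, with $w(y)>0$ for $y\ne0$. Let $\mu=d^2+1$, and let $\mathcal P$ be the space of polynomials on $\R^d$ of degree at most $2\mu$. Then $\kappa(\nabla(g+wP))=d$ for generic $P\in\mathcal P$.
\end{proposition}
\begin{proof}
Let $\mathcal W$ be the set of tuples $(P,L,p_1,\dots,p_\mu)$ in which $L$ is a $d$-dimensional subspace of $\R^{2d}$ and $p_\nu=(y_\nu,\nabla(g+wP)(y_\nu))\in L$ for distinct nonzero points $y_\nu$. The part $(L,p_1,\dots,p_\mu)$ ranges over a set of dimension at most $d^2+\mu d$. By Hermite interpolation, the values and gradients of $P$ at $\mu$ distinct points can be prescribed freely. So fixing this part confines $P$ to an affine subspace of codimension $\mu d$. Hence $\dim\mathcal W\le\dim\mathcal P+d^2$, and by (D2) the fiber of $\mathcal W$ over a generic $P$ has dimension at most $d^2<\mu$.

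If $X$ is a definable $\nabla(g+wP)$-symmetric set of positive dimension, then the graph over $X$ lies in some $L$. Choosing the $y_\nu$ in $X$ shows that the fiber over $P$ has dimension at least $\mu$. Hence no such $X$ exists for generic $P$.
\end{proof}

For $w(y)=(1+\|y\|^2)^{-\mu}$, the function $wP$ and its first two derivatives are bounded. Thus, among the small perturbations $g_i+wP$ of any $g_i$ satisfying (A2), all satisfy (A2) and almost all give a denoiser of index $N$.

\section{Plug-and-play Proximal Block Coordinate Descent Method}\label{sec:alg}

In this section, we recall the iteration of~\cite{LY}. Starting from a feasible $x^0$, it computes $x^{k+1}$ from $x^k=(Z^k,E^k,S^k)$ by
\begin{align}
S^{k+1}&\in\argmin_S\;F(Z^k,E^k,S)+\frac{\alpha_S}2\|S-S^k\|^2,\label{eq:S}\\
E^{k+1}&\in\argmin_{E\in\St}\;F(Z^k,E,S^{k+1})+\frac{\alpha_E}2\|E-E^k\|^2,\label{eq:E}\\
Z^{k+1}&=\argmin_Z\;F(Z,E^{k+1},S^{k+1})+\frac{\alpha_Z}2\|Z-Z^k\|^2.\label{eq:Z}
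\end{align}
Here $\alpha_E>0$ and $\alpha_S,\alpha_Z\ge0$. As in~\cite{LY}, the value $\alpha_S=0$ is allowed only if $\tau\|\cdot\|_{2,\psi}$ is weakly convex with modulus less than $\delta$. Any minimizer may be chosen in \eqref{eq:S} and~\eqref{eq:E}.

We take $\lambda=\delta+\alpha_Z$, the weight for which the denoisers solve~\eqref{eq:Z}. With $\tilde\tau=\tau/(\delta+\alpha_S)$, completing the squares gives
\begin{equation}\label{eq:explicit}
\begin{aligned}
S^{k+1}_j&\in\prox_{\tilde\tau\psi(\|\cdot\|)}(\widehat S_j),&\widehat S&=\frac{\alpha_SS^k+\delta(O-E^kZ^k)}{\delta+\alpha_S},\\
E^{k+1}&\in\Proj_{\St}(\widehat E),&\widehat E&=\alpha_EE^k+\delta(O-S^{k+1})(Z^k)^\top,\\
z_i^{k+1}&=\D_i(\hat z_i),&\widehat Z&=\frac{\alpha_ZZ^k+\delta(E^{k+1})^\top(O-S^{k+1})}{\delta+\alpha_Z}.
\end{aligned}
\end{equation}
The normalization of $\lambda$ and the sign in $\widehat E$ are those dictated by the subproblems, and differ from the closed forms printed in~\cite{LY}. If $\widehat E$ has full rank, its projection is the single point $\widehat E(\widehat E^\top\widehat E)^{-1/2}$.

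\section{Linear Convergence Analysis of the PnP-PBCD Method}\label{sec:conv}

In this section, we first write out the optimality conditions. We then analyze rotations of the eigenimages and prove generic nondegeneracy. The convergence theorem comes last.

\subsection{First-order optimality condition and nondegeneracy}
Put $R=O-EZ-S$ and $U=(I-EE^\top)R$. Let $a_i=\frac\lambda\delta\nabla\phi_i$, and let $A=A(Z)\in\R^{r\times N}$ have rows $a_i(z_i)$. Let $\chi=\frac\tau\delta\psi'$. The subdifferential of $\frac\tau\delta\psi(\|\cdot\|)$ is
\[
\Xi(s)=\Big\{\chi(\|s\|)\frac{s}{\|s\|}\Big\}\quad(s\neq0),\qquad \Xi(0)=\{v:\|v\|\le\chi(0)\}.
\]
Since $\nabla_ZF=\delta(A-E^\top R)$ and $\grad_EH=-\delta\Proj_{\mathcal T_E}(RZ^\top)$, the stationarity residual is
\[
\res(x)=\delta\Big(\|A-E^\top R\|^2+\|\Proj_{\mathcal T_E}(RZ^\top)\|^2+\sum_{j=1}^N\dist\big(R_j,\Xi(S_j)\big)^2\Big)^{1/2}.
\]
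It is lower semicontinuous, because $\Xi$ is locally bounded and has a closed graph. A point is stationary in the sense of~\cite{LY} exactly when $\res(x)=0$, that is, when
\begin{subequations}
\begin{align}
&E^\top R=A,\label{eq:kktZ}\\
&UZ^\top=0,\qquad AZ^\top=ZA^\top,\label{eq:kktE}\\
&R_j\in\Xi(S_j),\qquad j=1,\dots,N.\label{eq:kktS}
\end{align}
\end{subequations}
The \emph{support} of $x$ is $J=\{j:S_j\ne0\}$, and its set of \emph{saturated} pixels is $K=\{j\in J:\psi'(\|S_j\|)=0\}$. If $\psi'>0$, then $K$ is always empty. At a stationary point, \eqref{eq:kktZ} and \eqref{eq:kktS} give
\begin{equation}\label{eq:parallel}
R_j=0,\ A_j=0\quad(j\in K),\qquad S_j=\frac{\|S_j\|}{\chi(\|S_j\|)}R_j\quad(j\notin K).
\end{equation}
Let $\mathcal M_J$ be the manifold of points with support $J$ and with $\|S_j\|\notin\Theta$ for $j\in J$. The restriction $F|_{\mathcal M_J}$ is $\mathcal C^2$.

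\begin{definition}
A stationary point with support $J$ is nondegenerate if
\begin{equation}\label{eq:strict}
\|R_j\|<\chi(0)\quad(j\notin J),\qquad \|S_j\|\notin\Theta\quad(j\in J),
\end{equation}
and the Hessian of $F|_{\mathcal M_J}$ at this point is nonsingular.
\end{definition}

The remaining assumptions involve an integer $m\ge0$, which bounds the number of saturated pixels. The main theorem uses only $m=0$.
\begin{itemize}
\item[(A3)] $n\ge2r+1$ and $N\ge nr+(r+1)m+3$.
\item[(A4)] $\kappa(\D_i)\ge r+m$ for all indices $i$, with at most one exception.
\item[(A5)] For all $i$ and $y$, if $\nabla g_i(y)$ vanishes on a set of at most $m$ pixels, then the corresponding columns of $\nabla^2g_i(y)$ are linearly independent.
\end{itemize}
Assumption (A5) is vacuous for $m=0$, and it holds for all $m$ if the Hessians $\nabla^2g_i$ are invertible. Assumption (A4) is vacuous for $r=1$. It resembles the requirement of at most one Gaussian source in independent component analysis~\cite{Comon}, which also removes a rotational ambiguity.

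\subsection{Rotations of the eigenimages}
The equation $AZ^\top=ZA^\top$ expresses stationarity under the rotations $(Z,E)\mapsto(QZ,EQ^\top)$. It does not contain $O$, so its singular solutions must be controlled by the denoisers alone.

Fix a set $K$ of at most $m$ pixels. In $\R^N\times\R^N$, define
\[
p_i=(z_i,a_i(z_i)),\qquad T_i=\{(v,\nabla a_i(z_i)v):v\in\R^N\},\qquad V=\{(v,0):v_j=0\text{ for }j\notin K\}.
\]
Since $\nabla a_i$ is symmetric, $T_i=T_i^\omega$. For a nonempty $I\subseteq\{1,\dots,r\}$, let $\mathcal Z_I^K$ be the set of $(z_i)_{i\in I}$ such that
\begin{equation}\label{eq:iso}
\omega(p_i,p_l)=0\quad(i,l\in I,\ i<l),\qquad a_i(z_i)_j=0\quad(i\in I,\ j\in K).
\end{equation}
These equations say that $V+\spn\{p_i:i\in I\}$ is isotropic. Let $\mathcal B_I^K$ be the subset of $\mathcal Z^K_I$ on which
\begin{equation}\label{eq:relation}
\sum_{l\in I}\Omega_{il}\,p_l+v_i\in T_i\qquad\text{for all }i\in I
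\end{equation}
holds for some skew-symmetric matrix $\Omega$ and some vectors $v_i\in V$ with $(\Omega,(v_i)_{i\in I})\neq0$. We omit the subscript when $I=\{1,\dots,r\}$. By \eqref{eq:kktE} and~\eqref{eq:parallel}, a stationary point with saturated set $K$ has $Z\in\mathcal Z^K$.

The next lemma is the key step. The subspace $L$ in its proof is the one familiar from linear symplectic reduction~\cite[Section~2.1]{MS}.

\begin{lemma}\label{lem:rot}
Assume (A1), (A2), (A4) and (A5), and put $d_q=q(N-|K|)-\binom q2$. If $|I|=q$, then $\dim\mathcal Z_I^K\le d_q$ and $\dim\mathcal B_I^K\le d_q-1$.
\end{lemma}
\begin{proof}
Each linear combination of the functions in~\eqref{eq:iso} has the form $\sum_{i<l}\Omega_{il}\omega(p_i,p_l)+\sum_i\omega(p_i,v_i)$, with $\Omega$ skew-symmetric and $v_i\in V$. Its derivative along $(\dot p_i)_{i\in I}\in\prod_{i\in I}T_i$ is
\[
\sum_{i\in I}\omega\Big(\dot p_i,\ \sum_{l\in I}\Omega_{il}p_l+v_i\Big).
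\]
As $T_i^\omega=T_i$, this derivative is zero exactly when~\eqref{eq:relation} holds. Hence the equations~\eqref{eq:iso} have independent differentials on $\mathcal Z_I^K\setminus\mathcal B_I^K$, and this set has dimension at most $d_q$. It remains to bound $\dim\mathcal B_I^K$, which we do by induction on $q$.

If \eqref{eq:relation} holds with $\Omega=0$, then $v_i\in V\cap T_i$. By \eqref{eq:phi}, \eqref{eq:iso} and (A5), this forces $v_i=0$. So every point of $\mathcal B_I^K$ has a relation with $\Omega\ne0$. In particular, $\mathcal B_I^K$ is empty for $q=1$.

Let $q\ge2$. The set $\mathcal B_I^K$ is covered by the definable sets $\mathcal B_{il}$, $i\neq l$, on which there is a relation with $\Omega_{il}\ne0$. Skew-symmetry gives $\mathcal B_{il}=\mathcal B_{li}$, so by (A4) we may assume that $\kappa(\D_l)\ge r+m$. Consider the projection $\mathcal B_{il}\to\mathcal Z^K_{I\setminus\{l\}}$ that forgets $z_l$. Fix a point of its image and set
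\[
W=V+\spn\{p_\nu:\nu\in I\setminus\{l\}\},\qquad L=(T_i+W)\cap W^\omega .
\]
Neither subspace depends on $z_l$, and $W$ is isotropic. For every $z_l$ in the fiber, the $i$-th relation in~\eqref{eq:relation} gives $p_l\in T_i+W$, and \eqref{eq:iso} gives $p_l\in W^\omega$. Thus $p_l\in L$.

We claim that $L$ is isotropic. Let $\xi+w$ and $\xi'+w'$ belong to $L$, with $\xi,\xi'\in T_i$ and $w,w'\in W$. Since $W\subseteq W^\omega$, both $\xi$ and $\xi'$ lie in $W^\omega$. Hence $\omega(\xi+w,\xi'+w')=\omega(\xi,\xi')=0$, as claimed.

The fiber is therefore $a_l$-symmetric, and by~\eqref{eq:kappa} its dimension is at most $N-r-m$. The induction hypothesis and (D2) give $\dim\mathcal B_{il}\le d_{q-1}+N-r-m$. Finally, $d_q-d_{q-1}=N-|K|-q+1\ge N-r-m+1$, so $\dim\mathcal B_{il}\le d_q-1$.
\end{proof}

\subsection{Generic nondegeneracy}
In this subsection, (A1)--(A5) are in force. A stationary point is called \emph{admissible} if it has at most $m$ saturated pixels. The first lemma will prevent a tilt of the background subspace from being absorbed by a rescaling of the anomalies.

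\begin{lemma}\label{lem:tilt}
For generic $O$, every admissible stationary point has the following property. If $B\in\R^{n\times r}$ satisfies $BZ_j\in\spn\{U_j\}$ for every $j$ with $U_j\ne0$, then $B=0$.
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the set of $Z$ such that $u^\top Z$ has at most $2r+m$ nonzero entries for some $u\ne0$. Such a $Z$ has a rank-deficient submatrix of size $r\times(N-2r-m)$. Hence $\dim\mathcal E\le rN-(N-3r-m+1)$.

Fix $(Z,E)$ and $K$. We count the values of $O_j=EZ_j+R_j+S_j$ that are compatible with \eqref{eq:kktZ} and~\eqref{eq:kktS}. For $j\in K$ they form a set of dimension at most $n$. For $j\notin K$, the vector $R_j$ lies in the affine space $\{v:E^\top v=A_j\}$ of dimension $n-r$. If $S_j=0$, this gives at most $n-r$ dimensions. If $\|S_j\|=t>0$, then $R_j$ also lies on the sphere of radius $\chi(t)$, and $S_j$ is determined by~\eqref{eq:parallel}. This gives at most $n-r-1$ dimensions for each $t$, and again at most $n-r$ in total.

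Consequently, the observations that have an admissible stationary point with $Z\in\mathcal E$ form a set of dimension at most
\[
\dim\mathcal E+\dim\St+(n-r)N+rm\le nN-N+nr+(r+1)m+3r-1-\frac{r(r+1)}2 .
\]
Since $3r-1-r(r+1)/2\le2$ for every integer $r$, this is less than $nN$ by (A3). Thus, for generic $O$, no admissible stationary point has $Z\in\mathcal E$. As $n\ge2r+1$, we may also assume that any $2r+1$ columns of $O$ are linearly independent.

Now suppose that $B\ne0$ is as in the statement. Since $Z\notin\mathcal E$, there are $2r+1$ pixels $j\notin K$ with $BZ_j\ne0$. For each of them, either $U_j=0$ or $U_j$ is a multiple of $BZ_j$. So $R_j\in\ran E+\ran B$, and by~\eqref{eq:parallel} the column $O_j$ lies in the same subspace. This subspace has dimension at most $2r$, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:count}
For generic $O$, every admissible stationary point satisfies~\eqref{eq:strict}, has $U_j\ne0$ for all $j\notin K$, and has $Z\notin\mathcal B^K$.
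\end{lemma}
\begin{proof}
Consider the pairs $(x,O)$ in which $O$ is generic in the sense of Lemma~\ref{lem:tilt} and $x$ is an admissible stationary point. Partition them into finitely many definable pieces according to $J$, $K$, the set $J_0=\{j\notin K:U_j=0\}$, and the set $J_1$ of pixels at which \eqref{eq:strict} fails. Fix one piece and let $J_2=\{j:U_j\ne0\}$, which is the complement of $K\cup J_0$. Put $t_j=\|S_j\|$.

By $R=EA(Z)+U$ and~\eqref{eq:parallel}, the pair $(x,O)$ is determined by three groups of variables. The first group is $(Z,E)\in\mathcal Z^K\times\St$. By Lemma~\ref{lem:rot}, it contributes a dimension of at most
\begin{equation}\label{eq:c1}
r(N-|K|)-\binom r2+nr-\binom{r+1}2=r(N-|K|)+r(n-r).
\end{equation}
The second group consists of $t_j$ for $j\in J\setminus K$ and $S_j$ for $j\in K$. Since $\Theta$ is finite, it contributes at most
\begin{equation}\label{eq:c2}
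|J\setminus K|+n|K|-|J\cap J_1| .
\end{equation}
The third group consists of the vectors $U_j\in(\ran E)^\perp$, $j\in J_2$. When the first two groups are fixed, these vectors satisfy
\[
\sum_{j\in J_2}U_jZ_j^\top=0,\qquad \|U_j\|^2=\chi(t_j)^2-\|A_j\|^2\quad\big(j\in J_2\cap(J\cup J_1)\big).
\]
The first equation amounts to $r(n-r)$ scalar equations. A linear dependence between the differentials of all these equations is given by a matrix $B\in\R^{n\times r}$ with $E^\top B=0$ and by numbers $\theta_j$, equal to zero outside $J\cup J_1$, such that $BZ_j=\theta_jU_j$ for all $j\in J_2$. Lemma~\ref{lem:tilt} gives $B=0$, and then all $\theta_j$ vanish. So the differentials are independent at every point under consideration, and the third group contributes at most
\begin{equation}\label{eq:c3}
(n-r)(N-|K|-|J_0|)-r(n-r)-|J_2\cap(J\cup J_1)| .
\end{equation}

We now add \eqref{eq:c1}--\eqref{eq:c3}. We have $|J\setminus K|-|J_2\cap J|\le|J_0|$, and every pixel of $J_1\setminus J_0$ lies in $J\cap J_1$ or in $(J_2\cap J_1)\setminus J$. Hence the piece has dimension at most
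\[
nN-(n-r-1)|J_0|-|J_1\setminus J_0| .
\]
Since $n-r-1\ge1$, this is less than $nN$ unless $J_0=J_1=\emptyset$. On the part of any piece where $Z\in\mathcal B^K$, Lemma~\ref{lem:rot} lowers \eqref{eq:c1} by one, so this part also has dimension less than $nN$. A generic $O$ avoids the projections of all these sets.
\end{proof}

\begin{theorem}\label{thm:nondeg}
Assume (A1)--(A5). For generic $O$, every stationary point of~\eqref{eq:model} with at most $m$ saturated pixels is nondegenerate.
\end{theorem}
\begin{proof}
Fix $J$, and let $G(x,O)$ be the gradient of $F|_{\mathcal M_J}$ in local coordinates. Let $\mathcal I_J$ be the set of zeros of $G$ at which the derivative of $G$ with respect to $(x,O)$ is surjective. This set does not depend on the coordinates, and it is a definable $\mathcal C^1$ manifold of dimension $nN$. A point of $\mathcal I_J$ is critical for the projection $(x,O)\mapsto O$ exactly when the Hessian $\partial_xG$ is singular. By Sard's theorem for $\mathcal C^1$ maps between manifolds of equal dimension, and by (D3), a generic $O$ is a regular value of this projection for every $J$.

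It therefore suffices to take $O$ as in Lemmas \ref{lem:tilt} and~\ref{lem:count}, and an admissible stationary point $x$ with support $J$, and to show that $(x,O)\in\mathcal I_J$. Note that $x\in\mathcal M_J$ by~\eqref{eq:strict}. Let $\xi=(\dot Z,\dot E,\dot S)$ be a tangent vector of $\mathcal M_J$ that annihilates the range of the derivative of $G$. We must prove that $\xi=0$.

Since $\xi$ annihilates the range of $\partial_OG$, we have
\begin{equation}\label{eq:Rdot}
\dot EZ+E\dot Z+\dot S=0 .
\end{equation}
That is, the derivative of $R$ along $\xi$ is zero. Since the Hessian is symmetric, $\xi$ also lies in its kernel. The $S$- and $Z$-components of this condition are
\begin{equation}\label{eq:kernel}
\nabla^2\big(\psi(\|\cdot\|)\big)(S_j)\,\dot S_j=0\quad(j\in J),\qquad A'(Z)[\dot Z]=\dot E^\top R .
\end{equation}
For $j\in J\setminus K$, the symmetric matrix in the first equation acts on $S_j^\perp$ as multiplication by $\psi'(\|S_j\|)/\|S_j\|>0$. So $\dot S_j$ is a multiple of $S_j$. For $j\notin J$ we have $\dot S_j=0$. By~\eqref{eq:parallel}, there are numbers $\theta_j$ with $\dot S_j=\theta_jR_j$ for all $j\notin K$.

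Put $B=(I-EE^\top)\dot E$. Multiplying \eqref{eq:Rdot} by $I-EE^\top$ gives $BZ_j=-\theta_jU_j$ for $j\notin K$. Since $U_j=0$ on $K$, Lemma~\ref{lem:tilt} yields $B=0$. By Lemma~\ref{lem:count}, $U_j\ne0$ for $j\notin K$, so $\theta_j=0$. Thus $\dot S$ is supported on $K$, and $\dot E=-E\Omega$ for a skew-symmetric $\Omega$. Equations \eqref{eq:Rdot}, \eqref{eq:kernel} and \eqref{eq:kktZ} now give
\[
\dot Z=\Omega Z-E^\top\dot S,\qquad A'(Z)[\dot Z]=\Omega A .
\]
Read row by row, this is relation~\eqref{eq:relation}, where the first component of $v_i\in V$ is the $i$-th row of $-E^\top\dot S$. Since $Z\notin\mathcal B^K$, we get $\Omega=0$ and $E^\top\dot S=0$. Hence $\dot E=0$ and $\dot Z=0$, and \eqref{eq:Rdot} gives $\dot S=0$.
\end{proof}

\subsection{Linear convergence}
We now turn to the iterates. The following descent estimates are standard~\cite{ABRS,LY}.

\begin{lemma}\label{lem:descent}
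Assume (A1) and (A2). For every $\ell\in\R$, there are $c_1,c_2>0$ such that each PnP-PBCD step with $F(x^k)\le\ell$ satisfies
\begin{equation}\label{eq:descent}
F(x^k)-F(x^{k+1})\ge c_1\|x^{k+1}-x^k\|^2\ge c_2\res(x^{k+1})^2 .
\end{equation}
In particular, $\|x^{k+1}-x^k\|\to0$, $\res(x^k)\to0$, and all accumulation points are stationary.
\end{lemma}
\begin{proof}
Each of \eqref{eq:S}--\eqref{eq:Z} has a positive proximal parameter or a strongly convex objective. Comparing its minimizer with the previous value of the block gives the first inequality. The optimality conditions of the three subproblems are
\begin{gather*}
\Big(O-E^kZ^k-S^{k+1}-\frac{\alpha_S}\delta(S^{k+1}-S^k)\Big)_j\in\Xi(S_j^{k+1}),\qquad j=1,\dots,N,\\
\grad_EH(Z^k,E^{k+1},S^{k+1})=-\alpha_E\Proj_{\mathcal T_{E^{k+1}}}(E^{k+1}-E^k),\\
\nabla_ZF(x^{k+1})=-\alpha_Z(Z^{k+1}-Z^k).
\end{gather*}
Since $\nabla H$ is Lipschitz on bounded sets, they bound $\res(x^{k+1})$ by a multiple of $\|x^{k+1}-x^k\|$. The last assertions follow by summing~\eqref{eq:descent} and using the lower semicontinuity of $\res$.
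\end{proof}

Next, we record the local consequences of nondegeneracy. The argument combines the identification principle of Hare and Lewis~\cite{HL} with the usual rate estimate for KL exponent $1/2$~\cite{ABRS}.

\begin{proposition}\label{prop:local}
Assume (A1) and (A2), and let $\bar x$ be a nondegenerate stationary point with support $J$.
\begin{enumerate}
\item[(i)] There are $\eta,C>0$ such that every $x$ with $\|x-\bar x\|\le\eta$ and $\res(x)\le\eta$ has support $J$ and satisfies
\begin{equation}\label{eq:eb}
\|x-\bar x\|\le C\res(x),\qquad |F(x)-F(\bar x)|\le C\res(x)^2 .
\end{equation}
\item[(ii)] There is $\varrho(\bar x)\in(0,1)$ such that every PnP-PBCD sequence with accumulation point $\bar x$ satisfies $\sup_k\varrho(\bar x)^{-k}\|x^k-\bar x\|<\infty$ and has support $J$ for all large $k$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) If $j\notin J$ and $S_j\ne0$, then $\res(x)\ge\delta(\chi(\|S_j\|)-\|R_j\|)$. By~\eqref{eq:strict}, the right-hand side has a positive limit as $x\to\bar x$. So $x\in\mathcal M_J$ when $\eta$ is small. On $\mathcal M_J$, the residual is at least the norm of the Riemannian gradient of $F|_{\mathcal M_J}$. Near $\bar x$, this norm is at least a positive multiple of $\|x-\bar x\|$, because the Hessian is nonsingular. Taylor's formula on $\mathcal M_J$ then gives the second inequality.

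(ii) By Lemma~\ref{lem:descent}, for all large $k$ we have $\res(x^k)\le\min\{\eta,\eta/(2C)\}$ and $\|x^{k+1}-x^k\|\le\eta/2$. If such an iterate is within $\eta$ of $\bar x$, then it is within $\eta/2$ by (i), and so the next iterate is within $\eta$. Hence (i) applies to all late iterates, and $x^k\to\bar x$.

Let $\Delta_k=F(x^k)-F(\bar x)\ge0$, and take $c_2$ for the level $\ell=F(\bar x)+1$. For large $k$, \eqref{eq:descent} and \eqref{eq:eb} give $c_2\Delta_{k+1}\le C(\Delta_k-\Delta_{k+1})$. Thus $\Delta_{k+1}\le\varrho(\bar x)^2\Delta_k$ with $\varrho(\bar x)^2=C/(C+c_2)$. The same inequalities give $\|x^{k+1}-\bar x\|^2\le C^2\Delta_k/c_2$, which completes the proof.
\end{proof}

Lastly, we prove the main result.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $\psi'>0$, $n\ge2r+1$ and $N\ge nr+3$. Suppose that $\kappa(\D_i)\ge r$ for all $i$ with at most one exception. Then the following statements hold for every $O$ outside a closed Lebesgue null set.
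\begin{enumerate}
\item[(i)] The set $\mathcal X^*$ of stationary points of~\eqref{eq:model} is finite, and all its points are nondegenerate.
\item[(ii)] There is $\varrho\in(0,1)$, independent of the initial point, with the following property. Every PnP-PBCD sequence converges to some $\bar x\in\mathcal X^*$ and satisfies
\[
\|x^k-\bar x\|\le C_0\,\varrho^k\qquad\text{for all }k,
\]
where $C_0$ may depend on the sequence. Moreover, $\{j:S_j^k\ne0\}=\{j:\bar S_j\ne0\}$ for all large $k$.
\item[(iii)] For every $\ell\in\R$, there is $C_\ell$ such that every PnP-PBCD sequence with $F(x^0)\le\ell$ satisfies
\[
\#\big\{k:\res(x^k)+\dist(x^k,\mathcal X^*)>\varepsilon\big\}\le C_\ell\log(1/\varepsilon)\qquad\text{for all }\varepsilon\in(0,\tfrac12).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) No pixel is saturated, so Theorem~\ref{thm:nondeg} with $m=0$ applies to all stationary points. They are isolated by~\eqref{eq:eb}, and a discrete definable set is finite.

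(ii) Every sequence is bounded, so by Lemma~\ref{lem:descent} it has an accumulation point in $\mathcal X^*$. Apply Proposition~\ref{prop:local} and take $\varrho=\max_{\bar x\in\mathcal X^*}\varrho(\bar x)$.

(iii) On the compact set $\{F\le\ell\}$, the function $\res$ is bounded away from zero outside any neighborhood of $\mathcal X^*$. Hence, after enlarging $C$, each $x$ in this set satisfies~\eqref{eq:eb} for some $\bar x\in\mathcal X^*$. In particular, it suffices to count the indices $k\ge1$ with $\res(x^k)>\varepsilon$ and then to rescale $\varepsilon$.

Write $F_k=F(x^k)$. For each such index, \eqref{eq:descent} and \eqref{eq:eb} provide a value $v\in F(\mathcal X^*)$ with
\[
F_{k-1}-F_k\ge c_3\big(\varepsilon^2+|F_k-v|\big),\qquad c_3=\frac{c_2}{1+C}.
\]
Since $|s-v|\le|F_k-v|+s-F_k$ for $s\ge F_k$, it follows that
\[
\int_{F_k}^{F_{k-1}}\frac{ds}{\varepsilon^2+|s-v|}\ge\log(1+c_3).
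\]
The intervals $(F_k,F_{k-1})$ are disjoint and lie in $[\min F,\ell]$. So the number of such indices is at most
\[
\frac1{\log(1+c_3)}\sum_{v\in F(\mathcal X^*)}\int_{\min F}^{\ell}\frac{ds}{\varepsilon^2+|s-v|}\le\frac{2|\mathcal X^*|}{\log(1+c_3)}\log\Big(1+\frac{\ell-\min F}{\varepsilon^2}\Big).\qedhere
\]
\end{proof}

For MCP and SCAD, Theorem~\ref{thm:nondeg} and Proposition~\ref{prop:local} immediately give the following result.

\begin{corollary}\label{cor:mcp}
Assume (A1)--(A5), and let $O$ be generic. If a PnP-PBCD sequence has an accumulation point with at most $m$ saturated pixels, then the whole sequence converges to it R-linearly, and its support is eventually that of the limit.
\end{corollary}

\begin{remark}
If the denoisers and parameters are fixed, and $O$ is an arbitrary image plus nondegenerate Gaussian noise, then the conclusions of Theorem~\ref{thm:main} hold with probability one. Some observations must be excluded. For $O=0$, the objective is invariant under $(E,S)\mapsto(QE,QS)$ for all orthogonal $Q$, so assertion (i) fails. For MCP and SCAD, some bound on saturation is needed in Theorem~\ref{thm:nondeg}. Indeed, if all columns of $O$ are large and $Z$ minimizes the prior, then $(Z,E,O-EZ)$ is stationary for every $E$.
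\end{remark}

\section{Sharpness of the Nonlinearity Condition}\label{sec:sharp}

In this section, we show that neither number in the index condition of Theorem~\ref{thm:main} can be improved.

\begin{theorem}\label{thm:sharp}
Let $r\ge2$, $n\ge2r+1$ and $N\ge nr+3$. Fix any $\psi$ satisfying (A1) and any parameters allowed in section~\ref{sec:alg}. For each of the conditions
\begin{enumerate}
\item[(a)] $\kappa(\D_i)\ge r-1$ for all $i\ge2$,
\item[(b)] $\kappa(\D_i)=N$ for all $i\ge3$,
\end{enumerate}
there are denoisers that satisfy it and (A2), have smooth strongly convex potentials, and have the following property. For every $O$ in a nonempty open set, there are a strict local minimizer $\bar x$ of $F$ and a nonempty open set of initial points from which
\[
x^k\to\bar x\qquad\text{and}\qquad\|x^k-\bar x\|^{1/k}\to1 .
\]
\end{theorem}
\begin{proof}
We construct potentials $\phi_i=\frac12\|\cdot\|^2+h_i$, where the $h_i$ are smooth rational functions with $-\frac12I\preceq\nabla^2h_i\preceq\frac12I$. The Moreau envelope $g_i$ of $\phi_i$ is then smooth and semialgebraic, with $\frac13I\preceq\nabla^2g_i\preceq\frac35I$. So (A2) holds, and $\kappa(\D_i)=\kappa(\nabla h_i)$ by~\eqref{eq:kappa}. Let $d=r-1$ in case (a) and $d=1$ in case (b). Write $z'\in\R^d$ for the first $d$ entries of $z\in\R^N$, and $e_j$ for the standard basis vectors.

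\emph{Step 1: a reference problem.} For $\beta>0$, take $h_1=h_2=0$ and $h_i(z)=-\beta\langle e_{i-1},z\rangle$ for $i\ge3$. Let $Y\in\R^{r\times N}$ have rows $e_1,e_r,e_2,\dots,e_{r-1}$, and let $Y^\circ$ be $Y$ with its first two rows set to zero. Fix $E^*\in\St$ and take $O^*=\beta E^*Y$. Put
\[
Z(E)=\frac{\beta}{\delta+\lambda}\big(\delta E^\top E^*Y+\lambda Y^\circ\big),\qquad Z^*=Z(E^*).
\]
Completing the square shows that, up to an additive constant, $F(Z,E,0)$ equals
\[
\frac{\delta+\lambda}2\|Z-Z(E)\|^2+\frac{\delta\beta^2}{2(\delta+\lambda)}\Big(\delta\|(I-E^*E^{*\top})E\|^2+\lambda\sum_{i\ge3}\|E_i-E_i^*\|^2\Big).
\]
This function is invariant under $(Z,E)\mapsto(QZ,EQ^\top)$, where $Q$ rotates the first two coordinates of $\R^r$. It is minimal at $(Z^*,E^*)$, and the kernel of its Hessian there is exactly the tangent line of the orbit. The matrix $E^{*\top}O^*Z^{*\top}$ is diagonal and positive definite.

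Choose $c_0>0$ with $\psi(t)\ge c_0t$ on $[0,1]$, and put $\rho=\min\{\frac12,\tilde\tau c_0\}$. If $\|y\|<\rho$, then $\prox_{\tilde\tau\psi(\|\cdot\|)}(y)=\{0\}$. Indeed, a minimizer $s$ satisfies $\|s\|\le2\|y\|\le1$, and its objective value exceeds the value at $0$ by at least $(\tilde\tau c_0-\|y\|)\|s\|$. Fix $\beta$ so small that all columns of $O^*-E^*Z^*$ have norm less than $\rho$.

\emph{Step 2: the denoisers with $i\ge3$.} Add to each $h_i$, $i\ge3$, a $\mathcal C^2$-small rational function given by Proposition~\ref{prop:typical}. In case (a) we apply that proposition in the variable $z'$, and in case (b) in the variable $z$. In case (b) we obtain $\kappa(\D_i)=N$. In case (a), $h_i$ still depends only on $z'$, and $z'$ takes finitely many values on any definable $\nabla h_i$-symmetric set. Hence $\kappa(\D_i)\ge r-1$.

Let $f(Z,E)$ be the resulting objective at $S=0$, still with $h_1=h_2=0$. It has the same rotational invariance. Take a small hypersurface through $(Z^*,E^*)$ transversal to the orbit. If the perturbations are small and $O$ lies in a small neighborhood of $O^*$, then the restriction of $f$ to this hypersurface has a nondegenerate local minimizer as close to $(Z^*,E^*)$ as we wish. Let $\Gamma$ be its orbit. Then $f$ is constant on $\Gamma$ and strictly larger at nearby points off $\Gamma$.

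At this minimizer, $z_1'$ is close to the nonzero vector $\frac{\beta\delta}{\delta+\lambda}e_1$ and $z_2'$ is close to $0$. We claim that $z_1'$ and $z_2'$ are linearly dependent. This is clear if $d=1$. In case (a), the stationarity condition $AZ^\top=ZA^\top$ gives
\[
\langle\nabla h_i(z_i),z_l\rangle=0\qquad(i\ge3,\ l=1,2).
\]
The $r-2$ vectors $\nabla h_i(z_i)$ are supported on the first $r-1$ pixels. They are linearly independent, being close to $-\beta e_{i-1}$. So $z_1'$ and $z_2'$ lie on one line, as claimed. A small rotation therefore gives a point $(\bar Z,\bar E)\in\Gamma$ with
\[
\bar z_2'=0,\qquad\bar z_1'\ne0 .
\]
By stationarity, $O\bar Z^\top=\bar EM$ for a symmetric matrix $M$. By closeness to the reference problem, $M$ is positive definite and all columns of $O-\bar E\bar Z$ have norm less than $\rho$.

\emph{Step 3: the second denoiser.} Keep $h_1=0$, and let
\[
h_2(z)=\frac{\epsilon\|z'\|^4}{(1+\|z'\|^2)^2}\Big(1+\frac{P(z')}{(1+\|z'\|^2)^{\mu}}\Big),\qquad\mu=d^2+1 .
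\]
Here $P$ is generic in the sense of Proposition~\ref{prop:typical} and so small that the last factor is positive, and $\epsilon>0$ is small. As in Step~2, $\kappa(\D_2)\ge d$, so (a) or (b) holds. We now have $F(Z,E,0)=f(Z,E)+\lambda h_2(z_2)$. Along $\Gamma$, $z_2'=\sin\vartheta\,\bar z_1'$, where $\vartheta$ is the rotation angle. Hence $(\bar Z,\bar E)$ is a strict local minimizer of $F(\cdot,\cdot,0)$. Near $\bar x=(\bar Z,\bar E,0)$ we also have
\[
F(Z,E,S)-F(Z,E,0)\ge\sum_{j=1}^N\big(\tau c_0-\delta\|(O-EZ)_j\|\big)\|S_j\| ,
\]
and the coefficients are positive because $\delta\rho\le\tau c_0$. So $\bar x$ is a strict local minimizer of $F$.

\emph{Step 4: the iteration near $\bar x$.} Near $\bar x$, the $S$-update in~\eqref{eq:explicit} returns $0$. At $\bar x$, we have $\widehat E=\bar E(\alpha_EI+\delta M)$, which has full rank and projects to $\bar E$, and $\hat z_i=\bar z_i+\nabla\phi_i(\bar z_i)$. Thus the iteration is locally a smooth map $\mathcal A$ with $\mathcal A(\bar x)=\bar x$. For the same reasons, the iteration with $h_2=0$ is locally smooth and fixes all points of $\Gamma\times\{0\}$ near $\bar x$. The two iterations have the same derivative at $\bar x$, because $\nabla h_2$ and $\nabla^2h_2$ vanish at $\bar z_2$. Hence $1$ is an eigenvalue of $\mathcal A'(\bar x)$.

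Since $\bar x$ is a strict local minimizer, $\mathcal A$ is continuous and $F$ does not increase, sequences starting close enough to $\bar x$ remain in any prescribed neighborhood of it. Their accumulation points are critical for the smooth semialgebraic function $F(\cdot,\cdot,0)$. This function has finitely many critical values, by Sard's theorem, (D1) and (D3). In a small neighborhood the accumulation points therefore have the value $F(\bar x)$, and so they equal $\bar x$. Thus $x^k\to\bar x$.

We finish with the classical invariant cone argument~\cite[Section~6.2]{KH}. In a chart centered at $\bar x$, write $x=u+v$, where $u$ and $v$ lie in the spectral subspaces of $\mathcal A'(\bar x)$ for the eigenvalues of modulus at least $1$ and less than $1$, respectively. The first subspace is nonzero. There are norms on these subspaces and numbers $0<b_1<b_2<1$ such that $|\mathcal A'(\bar x)v|\le b_1|v|$ and $|\mathcal A'(\bar x)u|\ge b_2|u|$. Hence $\mathcal A$ preserves the open cone $\{|v|<|u|\}$ near the origin. For an initial point in this cone and close to the origin, we get
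\[
u^k\ne0,\qquad u^{k+1}=\mathcal A'(\bar x)u^k+o(|u^k|).
\]
For every $b\in(0,1)$, the first subspace has a norm in which $|\mathcal A'(\bar x)u|\ge b|u|$. As all norms on it are equivalent, $\liminf_k|u^k|^{1/k}\ge b$. Letting $b\to1$ proves the theorem.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have strengthened the subsequence guarantee for the PnP-PBCD method to R-linear convergence of the whole sequence, finite identification of the detected pixels, and logarithmic iteration complexity. These conclusions hold from every initial point and for almost every observation, provided that all but one of the $r$ denoisers have nonlinearity index at least $r$. Lowering this index by one, or exempting a second denoiser, permits sublinear convergence on open sets of observations and initial points.

Some questions remain open. Our constants depend on the observation and are not explicit, and the limit may be a nondegenerate saddle point. Also, Proposition~\ref{prop:conv} certifies a given network only on images that are large compared with its receptive field. We have not verified the index condition for the pretrained network of~\cite{LY} on the small test images used there.

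\end{document}
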